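# A Short Regret Analysis of ChaCha for Online AutoML

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret guarantee for ChaCha, the online hyperparameter selection algorithm of Wu et al. (2021). The original analysis counts changes of champion. Ours charges each champion's learning cost to the improvement that replaces it, and adds up the charges with one integral. This also lowers the $T^{1/(2-p)}$ term of the bound to $T^p$, the rate of the optimal configuration. The original analysis asserts a scheduling estimate without proof. We prove that estimate after repairing the scheduler, whose printed pseudocode can incur linear regret.

## 1 Introduction

**Motivation.** ChaCha tunes an online learner while training at most $b$ models at once. It keeps one *champion* configuration and a pool of *challengers*, and promotes a challenger that is provably better by a margin. For base learners whose error after $n$ examples is of order $n^{p-1}$, the main theorem of Wu et al. (2021) bounds the regret by

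$$
\tilde O\Big(\frac{S}{b}\,k_{c^*}T^p+K\,T^{\frac1{2-p}}\Big). \tag{1}
$$

Here $S$ is the largest pool size, $k_{c^*}$ is the complexity of the optimal configuration, and $K$ is the largest complexity of a champion. A proof faces three difficulties.

1. A new champion may have had little training, so the cost of learning can recur after every promotion.
2. Promotions bring in new challengers, so the pool size does not directly limit the number of promotions.
3. The optimal configuration competes for training time, and loses its model whenever it is evicted.

The original proof derives a convergent series from the promotion margins and compares it with a hyperharmonic series. From this it bounds the number of promotions, and it finishes with Jensen's inequality.

Is it necessary to count the promotions at all?

It is not. A champion's learning cost is roughly at most the length of its reign times the improvement that ends it. A champion whose loss is $x$ above optimal reigns for at most about $T^p/x$ rounds. Integrating over $x$ costs only a logarithm.

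### 1.1 What we do

Sections 2 and 3 recall the setting and the algorithm. In Section 4 we obtain the bound

$$
\tilde O\big(\lceil S/b\rceil^{1-p}\,k_{c^*}T^p+K\,T^p\big)
$$

for every $0<p<1$. It improves on (1), since $p<1/(2-p)$. The complete proof is in Appendix A and uses no outside result.

The scheduler needs a qualification. Wu et al. assert that it gives the optimal configuration a fair share of the data. Their printed pseudocode does not ensure this, and (1) is false for it (Appendix B). Our main inequality, Proposition 1, therefore treats an *arbitrary* scheduler, and yields (1) whenever their asserted estimate holds. Lemma 1 proves that estimate for a repaired scheduler which keeps their design of doubling leases and an even split between exploration and exploitation.

### 1.2 Related work

The closest work is Wu et al. (2021), and we know of no other proof of their theorem. The consequences of the two statistical tests that we use appear in their Lemma 1. The comparison of the predicting model with the champion is also theirs. We rederive these facts, and our contribution is the way they are summed. That summation borrows the logarithmic charging argument from greedy set cover (Chvátal, 1979; Wolsey, 1982).

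Allocating training among candidate models is studied by Agarwal et al. (2012) and Sabharwal et al. (2016). Geometrically growing allocations are standard, as in Hyperband (Li et al., 2016). Latypov et al. (2025) obtain regret $\tilde O(\sqrt{ST/b}+(S/b)^{1-p}T^p)$, in our notation, with a different algorithm. Their pool is fixed and their paused learners keep their models, so the repeated learning costs studied here do not arise.

## 2 Learning Setting

Examples arrive i.i.d. Each configuration $c$ specifies an online learner and a function class. The best expected loss in that class is $L_c^*$, and its complexity is $k_c$ (written $\mathrm{comp}_{\mathcal F_c}$ by Wu et al.). The optimal configuration $c^*$ attains $L^*=\min_c L_c^*$. Let $L_{c,t}$ be the expected loss of the model of $c$ in round $t$. If $c_t$ makes the prediction in that round, the regret is

$$
R(T)=\sum_{t=1}^T (L_{c_t,t}-L^*).
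$$

At most $b\ge2$ models are *live*, that is, being trained. A *run* of $c$ is a stretch of uninterrupted training that starts from scratch. The *record* of $c$ consists of two numbers from its latest run: the number of examples seen, and the progressive validation loss $L_c^{PV}$, which is the average loss of its predictions on them (Blum et al., 1999).

**Assumption 1.** There is $p\in(0,1)$ such that, for each run and each $\delta$, the following holds with probability at least $1-\delta$. After every number $n\ge1$ of examples, both $|L_c^{PV}-L_c^*|$ and $L_{c,t}-L_c^{PV}$ are at most $k_c\log(n/\delta)\,n^{p-1}$.

This is the error bound as Wu et al. use it. They display the first inequality in their Section 3.1 and use the second in the proof of their Theorem 1.

**Assumption 2.** The configuration $c^*$ enters the pool by some round $t'$. As in the original proof, $t'$ is treated as a constant.

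To give untrained models a meaningful error bound, we normalize expected losses to $[0,1]$ and take $k_c\ge1$. Other constant bounds would change only constant factors. The notation $\tilde O$ hides logarithms of $T$, $S$ and $1/\delta$, and constants depending on $p$, $t'$ and the initial lease $n_{\min}$.

## 3 Method

### 3.1 Progressive search space construction

Fix $\delta\le 1/e$ and let $\mathcal S$ be the current pool. A configuration with $n\ge1$ recorded examples has radius and confidence bounds

$$
\epsilon_c=k_c\log(n|\mathcal S|/\delta)\,n^{p-1},\qquad
\overline L_c=L_c^{PV}+\epsilon_c,\qquad
\underline L_c=L_c^{PV}-\epsilon_c. \tag{2}
$$

An empty record gets the trivial interval given by $L_c^{PV}=0$ and $\epsilon_c=k_c$.

**Algorithm 1 (ChaCha).** Start with champion $C=c_{init}$ and $\mathcal S=\mathrm{ConfigOracle}(C)$. In each round:

1. Keep $C$ live, and let the scheduler fill the other $b-1$ slots.
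2. Predict with the live model of smallest $\overline L_c$. Then train all live models and update their intervals.
3. For each $c\in\mathcal S$ in turn:
   - (*Better*) if $\overline L_c<\underline L_C-\epsilon_C$, set $C\leftarrow c$;
   - (*Worse*) if $\underline L_c>\overline L_C$, remove $c$ from $\mathcal S$.
4. If $C$ has changed, add $\mathrm{ConfigOracle}(C)$ to $\mathcal S$.

An evicted challenger loses its model but keeps its record until it is restarted. This follows the original pseudocode, which tests the whole pool and clears data on admission. It also follows the original proof, which uses the radius of $c^*$ in every round. A challenger promoted while not live starts a new run.

### 3.2 Live challenger scheduling

**Algorithm 2 (Schedule).** Reserve $h=\lfloor b/2\rfloor$ challenger slots for exploration. For $j=0,1,2,\dots$, perform *sweep* $j$:

1. Split the current pool into $\lceil|\mathcal S|/h\rceil$ groups of size at most $h$.
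2. Give each group one *turn* in the reserved slots, lasting $\ell_j=2^jn_{\min}$ rounds. Members that are already live continue their runs, and the others start new ones.

The remaining slots may prolong promising runs or try newcomers, by any rule that does not restart a configuration which has already had a turn.

This makes two changes to the printed scheduler. The exploring half of the slots is reserved, where the pseudocode relies on a median test to free it. Leases also double by sweeps, so a stream of newcomers cannot keep overtaking an older challenger.

## 4 Theory

Split the horizon into phases $m=0,\dots,M$ at the changes of champion. Phase $m$ has $N_m$ rounds, champion $C_m$, and *gap* $g_m=L_{C_m}^*-L^*$. Let $K=\max_m k_{C_m}$, and let $S$ be the largest pool size.

Let $n_{c,t}$ be one plus the number of examples in the record of $c$ when round $t$ is predicted. Define

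$$
\lambda=2\log(TS/\delta),\qquad r_{c,t}=\lambda k_c\,n_{c,t}^{p-1},\qquad
W=\sum_{t=1}^T r_{c^*,t},\qquad V=\frac{\lambda}{p}KT^p .
$$

By (2), $\epsilon_c\le r_{c,t}\le\lambda\epsilon_c$ at prediction time. The value $r_{c,t}$ also bounds the radius used in the tests of round $t-1$, because in between a record is either unchanged or erased.

Let $G$ be the event that, throughout the first $T$ rounds, $\underline L_c\le L_c^*\le\overline L_c$ for every $c$ and $L_{c,t}\le\overline L_c$ for every live $c$.

**Lemma 1.** *Let $\rho=\lceil S/h\rceil$ and $\tau=t'+n_{\min}$. On $G$, Algorithm 2 ensures*

$$
W\le\frac{\lambda}{p}\big((4\rho\tau)^{1-p}+2+\log_2T\big)\,k_{c^*}T^p .
$$

**Proposition 1.** *On $G$, with any scheduler, both $R(T)$ and $\sum_m N_mg_m$ are at most*

$$
2W+5V+\frac{5\lambda}{p}\big(1+(2W+3V)\log T\big)=\tilde O\big(W+KT^p\big).
$$

**Proof intuition of Proposition 1.** The champion has just withstood a test against $c^*$. Its gap and the current regret are therefore bounded by the radii of these two configurations. The radii of $c^*$ sum to $W$. By the promotion margin, the champion's radii in a completed phase sum to $\tilde O(N_m(g_m-g_{m+1}))$. These products are the areas of disjoint rectangles under the curve $\min\{T,(2W+3V)/x\}$.

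**Remark 1 (Tightness).** Wu et al. argue that the exponent $1/(2-p)$ is tight by exhibiting phase lengths that satisfy their summability condition. An actual execution must also satisfy $N_mg_m\le2W+3V$. Using this second constraint is what gives the better exponent.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-bT\delta$, ChaCha with Algorithm 2 satisfies*

$$
R(T)=\tilde O\big(\lceil S/b\rceil^{1-p}\,k_{c^*}T^p+K\,T^p\big).
$$

*With any other scheduler and the same probability, $R(T)=\tilde O(\frac Sb k_{c^*}T^p+KT^p)$ whenever the radii of $c^*$ sum to $\tilde O(\frac Sb k_{c^*}T^p)$, which is the estimate asserted by Wu et al.*

Taking $\delta=\eta/(bT)$ gives confidence $1-\eta$ and changes only logarithms. The original proof also shrinks $\delta$ for its union bound. The rounding of $S/b$ matters only when slots outnumber candidates. The first term is then $k_{c^*}T^p$, which is of lower order in $T$ than (1).

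## 5 Conclusion

The regret of ChaCha can be bounded without knowing how often the champion changes. The promotion margin pays for each departing champion's training, and the test against $c^*$ limits how long a poor champion lasts. With a scheduler that shares training fairly, these two facts give the rate of the optimal configuration up to logarithmic factors.

## A Proof details

On $G$ we have $\underline L_{c^*}\le L^*\le\overline L_c$ for every $c$. So $c^*$ is never removed from the pool, and is never replaced once it is champion. We repeatedly use $\sum_{i=1}^n i^{p-1}\le n^p/p$.

**Proof of Lemma 1.** Sweep $j$ lasts between $\ell_j$ and $\rho\ell_j$ rounds, so each of its rounds $t$ satisfies

$$
\ell_j-n_{\min}<t<2\rho\ell_j .
$$

Hence there are at most $1+\log_2T$ sweeps. The sweep containing $t'$ has lease less than $\tau$. The first turn of $c^*$ comes by the next sweep, and thus before round $4\rho\tau$.

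Before that turn, $n_{c^*,t}\ge1>t/(4\rho\tau)$. If $c^*$ is not live in a later round $t$ of sweep $j$, its latest run contains a full turn from sweep $j-1$ or $j$, so $n_{c^*,t}\ge\ell_j/2>t/(4\rho\tau)$. These two kinds of rounds together contribute at most $\lambda k_{c^*}(4\rho\tau)^{1-p}T^p/p$ to $W$.

The remaining rounds lie in at most $2+\log_2T$ runs: one per sweep, and possibly one upon promotion. Each run contributes at most $\lambda k_{c^*}T^p/p$. ∎

**Proof of Proposition 1.** Let $E_m$ be the sum of $r_{C_m,t}$ over phase $m$.

*Step 1: the two radii bound the gap.* In every round $t$ of phase $m$,

$$
g_m\le2r_{c^*,t}+3r_{C_m,t}. \tag{3}
$$

This is trivial if $C_m=c^*$, or if the record of $c^*$ is empty, since then $r_{c^*,t}\ge1$. Otherwise $c^*$ was tested in round $t-1$. Just after that test, the threshold $\underline L_C-\epsilon_C$ was at most $\overline L_{c^*}$. Later promotions in the loop only lower the threshold, because a promoted $c$ has $\underline L_c-\epsilon_c\le\overline L_c<\underline L_C-\epsilon_C$. So at the end of the loop

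$$
L^*_{C_m}-3\epsilon_{C_m}\le\underline L_{C_m}-\epsilon_{C_m}\le\overline L_{c^*}\le L^*+2\epsilon_{c^*},
$$

which proves (3).

The prediction rule gives $L_{c_t,t}\le\overline L_{c_t}\le\overline L_{C_m}\le L^*+g_m+2r_{C_m,t}$. By (3), both quantities in the proposition are therefore at most

$$
\sum_{m}(N_mg_m+2E_m)\le2W+5\sum_{m}E_m. \tag{4}
$$

*Step 2: a promotion pays for its phase.* Let $n$ be the value of $n_{C_m,t}$ in the last round of phase $m$. During the phase, $n_{C_m,t}$ runs through the last $N_m$ of the integers $1,\dots,n$. The mean of the last terms of a decreasing sequence is at most the mean of all its terms, so

$$
E_m\le\frac{\lambda}{p}\,N_m\,k_{C_m}n^{p-1}\le\frac{\lambda}{p}KN_m^p\le V. \tag{5}
$$

If $m<M$, the phase ends when some $c$ passes the Better test against $C_m$, whose record then holds $n$ examples. Thus $L^*_{C_m}-L_c^*\ge\underline L_{C_m}-\overline L_c>\epsilon_{C_m}$. For the same reason, further promotions in that round only reduce the gap. Hence

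$$
g_m-g_{m+1}\ge k_{C_m}n^{p-1},\qquad\text{and so}\qquad E_m\le\frac{\lambda}{p}\,N_m(g_m-g_{m+1}). \tag{6}
$$

*Step 3: integrate.* Summing (3) over phase $m$ and using (5) gives $N_mg_m\le2W+3V$. So $N_m\le\min\{T,(2W+3V)/x\}$ for every $x\in(g_{m+1},g_m]$. These intervals are disjoint and lie in $(0,1]$. Therefore

$$
\sum_{m<M}N_m(g_m-g_{m+1})\le\int_0^1\min\Big\{T,\frac{2W+3V}{x}\Big\}\,dx\le1+(2W+3V)\log T,
$$

where we split the integral at $1/T$. In (4), use this bound and (6) for the phases $m<M$, and use $E_M\le V$ for the last phase. ∎

**Proof of Theorem 1.** At most $bT$ runs begin within the horizon. Each begins at a time determined by the past, so it sees fresh i.i.d. examples and Assumption 1 applies. A union bound gives $\Pr(G)\ge1-bT\delta$.

On $G$, substitute Lemma 1 into Proposition 1 and use $\rho\le3\lceil S/b\rceil$. For the second statement, substitute the asserted estimate instead, using $r_{c^*,t}\le\lambda\epsilon_{c^*}$. ∎

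## B Other readings of the algorithm

This appendix is not used in the proof above. It shows why a repair is needed, and that the rate $T^p$ survives two other readings of the original description.

**The printed scheduler can starve $c^*$.** In the original pseudocode each challenger has its own lease, which starts at $n_{\min}$ and doubles on expiry. A challenger is evicted at expiry only if its upper bound is strictly above the median among live challengers. A free slot goes to a random untried challenger, or otherwise to one of least lease.

Let every label be $0$, with absolute loss, and set all $k_c=1$. Let $c_{init}$ have the function class containing only the constant $1$. Let the pool consist of $S-1\ge b$ copies of $c_{init}$ and one configuration $c^*$ that always predicts $0$. Both assumptions hold.

With probability $1-(b-1)/S$, the initial live challengers are all copies. Their intervals then always equal the champion's. No test fires and no upper bound exceeds the median, so $c^*$ is never trained and $R(T)=T$. For $b=2$ the obstruction does not depend on ties between challengers, since a lone live challenger is its own median.

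**Keeping the printed leases and order.** Suppose one requires only that, whenever $c^*$ waits, at least half of the challenger slots hold leases no larger than its own. Let $\bar S$ count all configurations ever in the pool.

Each challenger spends fewer than $2\ell$ live rounds on leases of size at most $\ell$. So if $c^*$ waits in round $t$ with lease $\ell$, then $t\le t'+2\ell+4\ell\bar S/(b-1)$. Its record holds $\ell/2$ examples unless $\ell=n_{\min}$, and it has $O(\log T)$ runs. Summing as in Lemma 1 and applying Proposition 1, the regret and the cumulative gap up to any round $t\le T$ are $\tilde O(Xt^p)$, where

$$
X=\lceil\bar S/b\rceil^{1-p}k_{c^*}+K .
$$

The gap never increases, so in round $t$ it is $\tilde O(Xt^{p-1})$. By (6), each promotion in $[t,2t)$ lowers it by at least $(2t)^{p-1}$. Summing over dyadic intervals gives $M+1=\tilde O(X)$. Since $\bar S\le(M+1)S$, we get $X=\tilde O(X^{1-p}\lceil S/b\rceil^{1-p}k_{c^*}+K)$. Solving for $X$ yields

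$$
R(T)=\tilde O\Big(\big(\lceil S/b\rceil^{(1-p)/p}\,k_{c^*}^{1/p}+K\big)T^p\Big).
$$

**Erasing records on eviction.** Suppose Algorithm 2 is used, but an evicted challenger also loses its record. The proof of Proposition 1 applies to any window of consecutive rounds, with phases cut at its ends.

Applied to the turn of $c^*$ in sweep $j$, it shows that the gap afterwards is $\tilde O((k_{c^*}+K)\ell_j^{p-1})$. Every round $t$ of the next sweep has $\ell_j>t/(4\rho)$. The initial rounds not covered in this way number at most $\min\{T,4\rho\tau\}\le(4\rho\tau)^{1-p}T^p$. Hence

$$
\sum_mN_mg_m=\tilde O\big(\rho^{1-p}(k_{c^*}+K)T^p\big).
$$

By (4)–(6), $R(T)\le(1+2\lambda/p)\sum_mN_mg_m+2V$, which is of the same order. This still implies (1) whenever $\rho\le T^{(1-p)/(2-p)}$.
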